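# One Outlier Breaks the Fast and Robust Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast and robust bootstrap multiplies a one-step approximation of each bootstrap replicate by a linear correction matrix. Its quantiles, and those of its distributed versions, are stated in the literature to inherit the breakdown point of the underlying τ- or MM-estimator. We ask whether the correction matrix is itself robust, and show that it is not. Almost surely, in every sufficiently large sample, one replaced observation can make a confidence interval arbitrarily long while the estimate stays unique and accurate. On a node holding $b$ observations, we show that the number of outliers of Mahalanobis norm at most $L$ needed for breakdown is $\lceil(\kappa+o(1))b/L^2\rceil$ as $b,L\to\infty$, with an explicit $\kappa$. A leverage point placed at random inflates the interval by a factor with tail exponent $5/2$. Finally, one check per node restores breakdown point $1/2$ in the distributed setting and leaves large clean samples unaffected.

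## I. Introduction

Large data sets are often stored on many nodes and cannot be screened by hand. Inference from them needs estimators that tolerate outliers and confidence intervals that are cheap to compute. In linear regression, MM-estimators [2] and τ-estimators [3] meet the first need. For the second, Salibián-Barrera and Zamar [4] introduced the fast and robust bootstrap (FRB). It replaces each refit by one fixed-point step followed by a linear correction, and was later applied to τ-estimators [5]. Basiri, Ollila and Koivunen [7] combined it with the bag of little bootstraps [6]. Mozafari-Majd and Koivunen [1] developed the τ-version, RSOB-τ, within a two-stage procedure in which the nodes vote on the variables and then average their intervals.

Earlier work on the robustness of such inference falls into three groups. The first concerns bootstrap quantiles. Singh [8] computed their breakdown point, and Camponovo, Scaillet and Trojani [9] treated subsampling. For the methods above, [4, Thm. 2], [7, Thm. 4.3] and [1, Thms. 3 and 4] state quantile breakdown points that tend to $1/2$.

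The second group concerns asymptotic variances. A positive fraction of contamination on the descending part of a score function can make the variance infinite. This is the variance breakdown of Donoho and Huber [10, Sec. 5.2]; see also [11], [12]. It is the closest precedent for our mechanism.

The third group concerns estimated standard errors. Simpson, Ruppert and Carroll [13] studied their stability for estimators that downweight leverage points. Ke and Avella Medina [14] recently gave finite-sample results for monotone location scores.

The proof of [1, Thm. 3] asserts that the correction stays bounded as long as the estimator does. The correction, however, contains the inverse Hessian of a nonconvex objective. We ask how many outliers it takes to make that Hessian singular *at the global minimizer*. Our contributions are as follows.

- One outlier suffices, for every loss in a class that includes the bisquare. The four breakdown statements just cited are therefore false when covariates may be contaminated. The consistency theorems of those papers are not affected.
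- We find the sharp trade-off between the number of outliers and their leverage.
- We find the tail of the inflation caused by a leverage point chosen without seeing the data. The exponent comes from a calculation of Il'in and Karpov on minima of random potentials, presented in [15, Sec. IV B], which we make rigorous in our setting.
- We give a safeguard that restores the intended breakdown point.

Section II gives the model and Section III the procedure. Section IV states the results, Section V evaluates the constants, and Section VI concludes. Proofs are in the appendices.

## II. Overview

### A. Data Model

A node holds the first $b$ terms of an i.i.d. sequence
$$y_l=x_l^T\beta_0+v_l,\qquad x_l\in\mathbb R^p,$$
with $p$ fixed. Resamples have size $n=n_b\ge b$. The FRB has $n=b$. In the distributed methods, $n$ is the total sample size. An *outlier* is an observation that has been replaced, and the other observations are *clean*.

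### B. Assumptions

- **A1.** The error $v$ is independent of $x$. Its density is even, nonincreasing on $(0,\infty)$, and strictly decreasing near $0$.
- **A2.** $\Sigma=\mathbb E xx^T$ is finite and nonsingular, and $\mathbb P(x^T\beta=0)<1/2$ for $\beta\ne0$.
- **A3.** For $i=0,1$, the loss $\rho_i$ is even and $C^2$, vanishes at $0$, increases strictly on $[0,c_i]$, and equals $1$ beyond $c_i$. With $\psi_i=\rho_i'$, the weight $\psi_i(t)/t$ is nonincreasing on $(0,\infty)$. Also $\rho_1\le\rho_0$.

A3 implies $c_0\le c_1$ and $2\rho_1(t)\ge t\psi_1(t)$. We choose the unit of $y$ so that $\mathbb E\rho_0(v)=1/2$. Put
$$W_0=\frac{\mathbb E[2\rho_1(v)-v\psi_1(v)]}{\mathbb E[v\psi_0(v)]}\quad\text{for τ},\qquad W_0=0\quad\text{for MM}.$$
With $\rho=W_0\rho_0+\rho_1$ and $\psi=\rho'$, define
$$a=\mathbb E\psi'(v),\quad \nu=\mathbb E\psi(v)^2,\quad \omega=\mathbb E\frac{\psi(v)}v,\quad \gamma=-\min\psi',\quad \kappa=\frac a\gamma .$$
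By A1, $v$ is uniform on $[-\vartheta,\vartheta]$ for a random $\vartheta>0$ that has mass in every neighborhood of $0$. Hence $a=\mathbb E[\psi(\vartheta)/\vartheta]>0$ and $0<\kappa<\infty$.

The Mahalanobis norm is $\|x\|_\Sigma=(x^T\Sigma^{-1}x)^{1/2}$. We fix a coefficient $j$ and a direction $e$ with $\|e\|_\Sigma=1$ such that
$$\chi=(\Sigma^{-1}e)_j\big/\sqrt{(\Sigma^{-1})_{jj}}\ne0 .$$

### C. The Mechanism

Take $\Sigma=I$ and one outlier with covariate $\sqrt b\,u$ and residual $z$ from the clean fit. At displacement $t/\sqrt b$ from that fit, the rescaled objective is close to
$$a|t|^2/2+\rho(z-u^Tt).$$
This function is convex exactly when $|u|^2\le\kappa$. At equality its minimizer is still unique, but has zero curvature for a suitable $z$. The proof must make the curvature vanish exactly at finite $b$, while the scale estimate also responds to the outlier.

## III. The Inference Procedure

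### A. Stage I: Model Selection

In [1], a variable is retained when enough nodes select it. Stage I enters only in Corollary 1. Elsewhere, $x$ denotes the retained predictors.

### B. Stage II: Linearly Corrected Bootstrap

Write $t_l=(y_l-x_l^T\beta)/\sigma$. The M-scale $\sigma(\beta)$ solves
$$b^{-1}\textstyle\sum_l\rho_0(t_l)=1/2. \tag{1}$$
The τ-estimate $\hat\beta$ minimizes $F(\beta)=\sigma^2b^{-1}\sum_l\rho_1(t_l)$ with $\sigma=\sigma(\beta)$, and $\hat\sigma=\sigma(\hat\beta)$. The MM-estimate minimizes the same expression with $\sigma$ fixed at $\hat\sigma=\min_\beta\sigma(\beta)$. A minimizer of $\sigma(\beta)$ is an S-estimate.

Let $\psi_W=W\psi_0+\psi_1$ and
$$W=\frac{\sum_l[2\rho_1(t_l)-t_l\psi_1(t_l)]}{\sum_lt_l\psi_0(t_l)},\qquad g=\frac1b\sum_l\psi_W(t_l)x_l,\qquad A=\frac1{b\sigma}\sum_l\frac{\psi_W(t_l)}{t_l}x_lx_l^T, \tag{2}$$
except that $W=0$ for MM. In both cases $\nabla F=-\sigma g$. Thus $(\hat\beta,\hat\sigma)$ is a fixed point of
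$$f(\beta,\sigma)=\Big(\beta+A^{-1}g,\ \ 2\sigma b^{-1}\textstyle\sum_l\rho_0(t_l)\Big).$$
For MM, the second component uses the residuals of the S-estimate, held fixed.

Let $(N_l)$ be multinomial with $n$ trials and equal probabilities. A star indicates that the weights $1/b$ are replaced by $N_l/n$. The one-step increment is $(\Delta\beta^\star,\Delta\sigma^\star)=f^\star(\hat\beta,\hat\sigma)-(\hat\beta,\hat\sigma)$, and the corrected increment is $[I-\nabla f]^{-1}$ times this vector. At the fixed point,
$$I-\nabla f=\begin{bmatrix}-A^{-1}g_\beta&-A^{-1}g_\sigma\\ \zeta^T&\mu\end{bmatrix},\qquad \zeta=\frac2b\sum_l\psi_0(t_l)x_l,\qquad \mu=\frac2b\sum_lt_l\psi_0(t_l),$$
where $g_\beta,g_\sigma$ are partial derivatives. For MM, $\zeta=0$ and $\mu$ uses the S-residuals. Eliminating the scale gives the replicate
$$\sqrt n(\hat\beta^{R\star}-\hat\beta)=H^{-1}\xi^\star,\qquad H=-g_\beta+\frac{g_\sigma\zeta^T}\mu,\qquad \xi^\star=\sqrt n\Big(A\Delta\beta^\star+\frac{g_\sigma}\mu\Delta\sigma^\star\Big). \tag{3}$$
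Here $-H$ is the derivative of $g(\beta,\sigma(\beta))$ for τ, and of $g(\beta,\hat\sigma)$ for MM.

The interval for coefficient $j$ runs between two quantiles of the bootstrap law of $\hat\beta_j^{R\star}$, at fixed levels $0<\pi_1<1/2<\pi_2<1$. We call its length $\mathrm{Len}$. Resamples on which $f^\star$ is undefined may be given any value. The fusion center averages the endpoints over the nodes.

### C. A Safeguard

Fix $T>\omega/a$. Each node computes, once,
$$\Gamma=\|A^{1/2}H^{-1}A^{1/2}\|+\hat\sigma^{1/2}|A^{1/2}H^{-1}g_\sigma|/\mu,$$
with $\Gamma=\infty$ if $H$ is singular. The *safeguarded* replicate is $\hat\beta^{R\star}$ if $\Gamma\le T$, and $\hat\beta+T\Delta\beta^\star$ otherwise.

## IV. Robustness Properties of the Linear Correction

All results assume A1–A3 and hold for both estimators.

### A. Breakdown by One Outlier

**Theorem 1.** *Let $1\le m=o(b)$. Remove any $m$ observations, and let $\bar\beta$ be the fit to the rest. Almost surely, for all large $b$, there are a number $\ell_b$ and a continuous path*
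$$x(\ell)=\ell\sqrt{b/m}\;e,\qquad y(\ell)=x(\ell)^T\bar\beta+O(1),\qquad 0\le\ell<\ell_b,$$
*with $\ell_b^2\to\kappa$, such that inserting $m$ copies of $(y(\ell),x(\ell))$ has the following effects.*

1. *$F$ has a unique global minimizer $\hat\beta$, and $\hat\beta-\bar\beta=O(\sqrt{m/b})$ uniformly in $\ell$.*
2. *$I-\nabla f$ is invertible.*
3. *With $b$ and $n$ fixed, $\mathrm{Len}\to\infty$ as $\ell\uparrow\ell_b$.*

*If $nm/b\to\infty$, then for all large $b$ the endpoints in part 3 tend to $-\infty$ and $+\infty$.*

*Proof:* See Appendix B.

Taking $m=1$ shows that the interval of a node has replacement breakdown point $1/b$. If $x$ has a density, the contaminated design is almost surely in general position for $\ell>0$, as [1], [4], [7] require. The proof is unchanged if a fixed vector is added to $x(\ell)$, so an intercept column can be respected.

**Corollary 1.** *Suppose that, with probability tending to one, Stage I selects a set that contains the true support and that no single node's vote can change. Then, with probability tending to one as $b\to\infty$, the fused interval of each selected coefficient has breakdown point $1/n$.*

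*Proof:* Theorem 1 applies to each of the finitely many sets containing the support. One replacement affects one node, so the selected set and the other nodes' intervals are unchanged. The fused length is the average of the lengths. ∎

### B. The Sharp Leverage Threshold

Let $m^*(L)$ be the least number of outliers with $\|x\|_\Sigma\le L$ that can make $\mathrm{Len}$ unbounded or the correction undefined.

**Theorem 2.** *Let $L=L_b\to\infty$ and $0<\eta<1$. Almost surely, for all large $b$,*
$$(1-\eta)\frac{\kappa b}{L^2}<m^*(L)\le\Big\lceil(1+\eta)\frac{\kappa b}{L^2}\Big\rceil .$$
*Moreover, for any $m=o(b)$, we have $\mathrm{Len}=O(n^{-1/2})$ uniformly over all sets of at most $m$ outliers with $\sum_{\rm out}x_lx_l^T\preceq(1-\eta)\kappa b\,\Sigma$.*

*Proof:* See Appendix B.

### C. A Random Leverage Point

Here we need one more condition.

- **A4.** On $\{r>0:\psi'(r)<0\}$, the function $\psi$ is $C^3$, $\psi''$ has a single zero $r_*$, and $\psi'''(r_*)>0$.

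Replace the first observation by $x=\sqrt{bQ}\,e$ and $y=x^T\beta_0+V$. Here $Q$, $V$ and the data are independent. The variable $Q>0$ is bounded and has a density $f_Q$ that is continuous and positive at $\kappa$. The law of $V$ is arbitrary, and may be that of a clean error. Let $f_z$ be the density of $V$ plus an independent $\mathcal N(0,\kappa\nu/a^2)$ variable, and put $z_*=r_*+\psi(r_*)/\gamma$.

**Theorem 3.** *Assume A4 and $n/b\to\infty$. The ratio of the contaminated to the clean interval length at the node converges in law to a variable $R$. As $t\to\infty$, $\mathbb P(R>t)\sim C_*t^{-5/2}$, where*
$$C_*=\frac45\Big(\frac{3\gamma}{\psi'''(r_*)}\Big)^{1/2}\kappa f_Q(\kappa)\,[f_z(z_*)+f_z(-z_*)]\,\Big[\chi^2\Big(1+\frac{\kappa\psi(r_*)^2}{\nu}\Big)\Big]^{5/4}.$$

*Proof:* See Appendix C.

### D. Robustness of the Safeguarded Procedure

**Theorem 4.** *On clean data, almost surely, the safeguarded and original replicates coincide for all large $b$.*

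*Suppose also that $n/(b\log b)\to\infty$ and that $\mathbb P(x^T\beta=0)=0$ for $\beta\ne0$. For each $\varepsilon<1/2$ there is a constant $C$ such that, almost surely for all large $b$, after any replacement of at most $\varepsilon b$ observations, $|\hat\beta-\beta_0|\le C$ and both safeguarded endpoints lie within $C/\sqrt n$ of $\hat\beta_j$.*

*Proof:* See Appendix D.

The condition on $n$ holds for the subset sizes used in [1] and [7].

## V. Numerical Values

For the bisquare, $\psi_i'(t)=6c_i^{-2}(1-s^2)(1-5s^2)$ when $s=|t|/c_i\le1$. Its minimum is $-4.8/c_i^2$, attained at $s^2=3/5$. Gaussian errors, $c_0\approx1.548$ and the tuning of [1] give the values below. They are evaluations of the formulas, not simulation results.

| Estimator | $c_1$ | $W_0$ | $\kappa$ | $z_*$ | $\omega/a$ |
|---|---|---|---|---|---|
| MM | 4.68 | 0 | 0.95 | 4.35 | 1.21 |
| τ | 6.08 | 0.031 | 1.15 | 5.65 | 1.32 |

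A4 holds in both cases. For τ, this is because $\psi_1'>0.10$ and $W_0\psi_0'>-0.07$ on $[0,c_0]$, while $\psi=\psi_1$ beyond $c_0$.

Scenario 2 of [1] has $n=2\times10^6$, $b=40000$ and 20 active standard normal predictors, so a typical covariate has norm about 4.5. The asymptotic threshold for RSOB-τ is then one outlier of norm about 215, or 400 outliers on one node of norm about 11.

## VI. Conclusion

A high-breakdown objective keeps its minimizer bounded, but does not keep the curvature there away from zero. The linearly corrected bootstrap inverts that curvature and breaks down under one outlier. The failure is governed by the constant $\kappa$, and one check per node removes it. We have not determined the threshold for fixed $L$, for growing $p$, or for contamination of the responses alone.

## Appendix A: Preliminary Lemmas

By equivariance, take $\beta_0=0$ and $\Sigma=I$. Coefficient $j$ becomes a multiple of $k^T\beta$, where $|k|=|e|=1$ and $k^Te=\chi$.

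We work on the probability-one event on which the following standard laws hold for the original sample.

- Averages of $\rho_i(t_l)$ converge uniformly over all $(\beta,\sigma)$, and frequencies of slabs converge uniformly. These are VC-type classes.
- The finitely many averages of the form $\varphi(t_l)$, $\varphi(t_l)x_l$ or $\varphi(t_l)x_lx_l^T$ used below, with $\varphi$ bounded and continuous, converge uniformly near $(0,1)$.
- The empirical laws of $|x_l|^2$ are uniformly integrable. Deleting $o(b)$ observations therefore changes these averages by $o(1)$.

The symbols $O$ and $o$ are uniform over the contaminations considered, and $O_P$, $o_P$ refer to resampling. Throughout this appendix there are $m=o(b)$ outliers.

**Lemma 1.** *For large $b$ the S-, τ- and MM-estimates exist. All of them are $o(1)$, and $\hat\sigma=1+o(1)$.*

*Proof:* Let $R_i(\beta,\sigma)=\mathbb E\rho_i((v-x^T\beta)/\sigma)$. Given $\vartheta$, the derivative of $t\mapsto\mathbb E\rho_i(v-t)$ is $[\rho_i(t+\vartheta)-\rho_i(t-\vartheta)]/(2\vartheta)$. For $t>0$ this is nonnegative, and it is positive when $t$ and $\vartheta$ are small. So $R_i(\cdot,1)$ is nondecreasing along rays and is uniquely minimized at $0$. By continuity,
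$$\inf_{|\beta|\ge\eta}R_i(\beta,1)>R_i(0,1)\quad\text{for every }\eta>0. \tag{4}$$

The contaminated averages converge uniformly to $R_i$, which is uniformly Lipschitz in $\log\sigma$. Hence $\sigma(0)\to1$, $\inf_\beta\sigma(\beta)\to1$, and $\liminf_b\inf_{|\beta|\ge\eta}\sigma(\beta)>1$. This settles the S-estimate.

Since $\sigma^2\rho_1(r/\sigma)$ is nondecreasing in $\sigma$, both objectives satisfy $F(\beta)\ge R_1(\beta,1)-o(1)$ uniformly, while $F(0)\to R_1(0,1)$. Now apply (4). ∎

**Lemma 2.** *Suppose $b^{-1}\sum_{\rm out}|x_l|^2=O(1)$. At any root of the estimating equations with $\beta=o(1)$, we have $g_\sigma=o(1)$, $\mu\to2\mathbb E[v\psi_0(v)]>0$, and*
$$H=aI+\frac1b\sum_{\rm out}\psi'(t_l)x_lx_l^T+o(1),\qquad A=\omega I+\frac1b\sum_{\rm out}\frac{\psi(t_l)}{t_l}x_lx_l^T+o(1).$$
*With $S^\star=n^{-1/2}\sum_lN_l\psi_W(t_l)x_l$,*
$$\xi^\star=A(A^\star)^{-1}S^\star+o_P(1)=O_P(1).$$

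*Proof:* For odd $\varphi$ we have $b^{-1}\sum_l\varphi(t_l)x_l=o(1)$. Indeed, the clean part vanishes in the limit by symmetry, and the outlier part is $O(\sqrt{m/b})$ by Cauchy–Schwarz. Thus $\zeta$, $g_\sigma$ and $\partial_\beta W$ are $o(1)$. Also $\sigma\to1$ and $W\to W_0$. The limit of $\mu$ and the expansions follow from (2) and (3).

Since $g=0$, the vector $S^\star$ has mean zero, and its covariance is bounded. Both $\Delta\sigma^\star$ and $W^\star-W$ are $O_P(n^{-1/2})$, and
$$g^\star=n^{-1/2}S^\star+(W^\star-W)\,n^{-1}\textstyle\sum_lN_l\psi_0(t_l)x_l. \tag{5}$$
The last average has mean $o(1)$ and variance $O(1/n)$. By uniform integrability, the clean part of $A^\star$ tends to $\omega I$ in probability. Its outlier part is positive semidefinite. Substituting $\Delta\beta^\star=(A^\star)^{-1}g^\star$ into (3) completes the proof. ∎

Now put $h=\sqrt{m/b}$, and let $(\bar\beta,\bar\sigma)$ be the fit to the clean observations. The *sample $(u,z)$* has $m$ identical outliers
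$$x=u/h,\qquad y=x^T\bar\beta+z.$$
The key step is to prescribe their standardized residual $r$ first and solve for $z$ afterwards.

**Lemma 3.** *Fix bounds on $|u|$ and $|z|$, and then a sufficiently large $C\ge c_1$. For large $b$ there are continuous functions $\beta(u,r)$, $Z(u,r)$ and $D(u,r)$, defined for $|r|\le C$, with the following properties.*

*(a) Every global minimizer for the sample $(u,z)$ equals $\beta(u,r)$ for some $r$ with $Z(u,r)=z$.*

*(b) $\beta(u,r)=\bar\beta+O(h)$ and $Z(u,r)=r+|u|^2\psi(r)/a+o(1)$.*

*(c) For the sample $(u,Z(u,r))$, the point $\beta(u,r)$ is a root at which the outliers have standardized residual $r$. There*
$$H=K+w_1w_2^T,\qquad D=1+w_2^TK^{-1}w_1,$$
*with $K=aI+o(1)$, $w_1=\psi'(r)u+o(1)$ and $w_2=u+o(1)$.*

*(d) If $D(u,\cdot)>0$ on $[-C,C]$, then $Z(u,\cdot)$ is strictly increasing.*

*Proof:* By Lemma 1, all the minimizers lie inside a closed ball $\mathcal B$ about $\bar\beta$ whose radius $\eta_b$ tends to $0$. We may take $h=o(\eta_b)$.

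*The τ-estimator.* For $\beta\in\mathcal B$ and $r\in\mathbb R$, set the outliers' $t_l$ equal to $r$ in (1) and (2). This defines $C^1$ functions $\sigma(\beta,r)$, $W(\beta,r)$ and
$$G(\beta,r)=b^{-1}\textstyle\sum_{\rm clean}\psi_W(t_l)x_l+hu\,\psi_W(r).$$
By implicit differentiation and symmetry, $\sigma$ and $W$ have $\beta$-derivatives $o(1)$ and $r$-derivatives $O(h^2)$. At $\bar\beta$ they differ from their clean values by $O(h^2)$. Therefore, uniformly in $r$,
$$\begin{gathered}K:=-\partial_\beta G=aI+o(1),\qquad w_1:=h^{-1}\partial_rG=\psi'(r)u+o(1),\\ G(\bar\beta,r)=h[\psi(r)u+o(1)].\end{gathered} \tag{6}$$
So $\beta\mapsto\beta+G/a$ is a contraction of $\mathcal B$ into itself. Its fixed point is $C^1$ in $(u,r)$ and satisfies $\beta(u,r)=\bar\beta+h[\psi(r)u/a+o(1)]$. At this point define
$$Z=\sigma(\beta,r)\,r+u^T(\beta-\bar\beta)/h. \tag{7}$$
This gives (b). Equation (7) says that the actual standardized residual is $r$ when $z=Z$. The roots in $\mathcal B$ thus correspond exactly to the solutions $r$ of $Z(u,r)=z$. Bounded $z$ forces bounded $r$, which gives (a).

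For fixed $z$, the actual residual $r(\beta)$ solves (7) with $Z=z$. Its gradient is $-w_2/h$, where
$$w_2=\frac{u+hr\,\partial_\beta\sigma}{\sigma+r\,\partial_r\sigma}.$$
Differentiating $G(\beta,r(\beta))$ gives (c). Finally, $\partial_r\beta(u,r)=hK^{-1}w_1$, so $\partial_rZ=(\sigma+r\partial_r\sigma)D$. The first factor tends to $1$, which gives (d).

*The MM-estimator.* First treat $\sigma$ as a free parameter with $|\sigma-\bar\sigma|\le h$. Since $\partial_\sigma G=o(1)$, (6) still holds. The same construction gives $\beta_\sigma$, $Z_\sigma$ and $D_\sigma$, with $w_2=u/\sigma$. For $|r|\le C$,
$$\partial_rZ_\sigma=\sigma D_\sigma,\qquad \partial_\sigma Z_\sigma=o(1/h).$$

For $\beta\in\mathcal B$, the $\sigma$-derivative in (1) is bounded away from zero. So $\sigma(\beta)$ is within $O(h^2)$ of its clean value and is $O(h^2)$-Lipschitz in $z$. Both properties pass to the continuous function $\hat\sigma(u,z)=\min_{\mathcal B}\sigma(\beta)$.

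Hence $z\mapsto Z_{\hat\sigma(u,z)}(u,r)$ has Lipschitz constant at most $1/2$ on $\mathbb R$. Let $Z(u,r)$ be its fixed point, which is continuous in $(u,r)$. Define $\beta$ and $D$ using $\sigma=\hat\sigma(u,Z)$. Parts (a)–(c) follow as before. For fixed $b$ and $r'\to r$, the fixed-point equation gives
$$(1-\theta)[Z(u,r')-Z(u,r)]=\sigma D(u,r)(r'-r)+o(|r'-r|)$$
for some $|\theta|\le1/2$. If $D>0$, the lower derivative of $Z(u,\cdot)$ is therefore positive everywhere, which gives (d). ∎

**Lemma 4.** *In Lemma 3(c), let $u=\ell e$ and $D>0$. For large $b$, $\sqrt n\,D\,\mathrm{Len}$ is bounded away from $0$ and $\infty$, uniformly in $(\ell,r)$. If $nm/b\to\infty$, then $\sqrt n\,D\,k^T(\hat\beta^{R\star}-\hat\beta)$ is uniformly asymptotically normal with mean zero and variance*
$$a^{-2}\big[\chi^2(\nu+\ell^2\psi(r)^2)+(1-\chi^2)\nu D^2\big]. \tag{8}$$

*Proof:* It suffices to treat subsequences along which $\ell$ and $r$ converge and $\lambda=nh^2$ converges in $[1,\infty]$. By the Sherman–Morrison formula,
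$$DH^{-1}=DK^{-1}-K^{-1}w_1w_2^TK^{-1}=a^{-1}[ee^T+D(I-ee^T)]+o(1). \tag{9}$$
The error is uniform however small $D$ is.

Let $N\sim\mathrm{Bin}(n,h^2)$ be the number of outliers drawn. Since $g=0$, the clean terms $\psi_W(t_l)x_l$ have mean $-h\psi_W(r)u/(1-h^2)$. Consequently
$$S^\star=S_0^\star+\frac{\psi_W(r)u}{1-h^2}\,\frac{N-\lambda}{\sqrt\lambda},\qquad A^\star=\omega I+\frac N\lambda\,\frac{\psi(r)}r\,uu^T+o_P(1),$$
where $\sqrt nS_0^\star$ is a sum of $n-N$ centered clean draws. By Lindeberg's theorem, applied given $N$, $S_0^\star$ tends to $\mathcal N(0,\nu I)$ independently of $N$.

If $\lambda$ has a finite limit, $N$ is asymptotically Poisson. By Lemma 2 and (9), $Dk^TH^{-1}\xi^\star$ then tends to a mixture of normal laws, which are nondegenerate because $\chi\ne0$. If $\lambda\to\infty$, then $N/\lambda\to1$ and $(N-\lambda)/\sqrt\lambda$ tends to $\mathcal N(0,1)$, which gives (8).

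In both cases the limiting distribution function is continuous and strictly increasing. The two quantiles therefore converge to distinct finite limits. ∎

## Appendix B: Proofs of Theorems 1 and 2

*Proof of Theorem 1:* Apply Lemma 3 with $|u|^2\le2\kappa$ and $|z|\le c_1+1+2\kappa\max|\psi|/a$. By part (c),
$$D(\ell e,r)=1+\ell^2\psi'(r)/a+o(1).$$
The continuous function $\ell\mapsto\min_{|r|\le C}D(\ell e,r)$ thus converges uniformly on $[0,\sqrt{2\kappa}]$ to $1-\ell^2/\kappa$. For large $b$ it has a first zero $\ell_b$, and $\ell_b^2\to\kappa$.

Choose $r_b$ with $D(\ell_be,r_b)=0$. Then $\psi'(r_b)\to-\gamma$, so $|r_b|<c_1$. For $\ell<\ell_b$, use the sample $(\ell e,Z(\ell e,r_b))$. By (b), it respects the bound on $z$.

Since $D(\ell e,\cdot)>0$, the function $Z(\ell e,\cdot)$ is injective by (d). A global minimizer exists, and by (a) it must equal $\beta(\ell e,r_b)$. Together with (b), this proves part 1. Part 2 follows from $\det H=D\det K\ne0$ and $\mu>0$.

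By Lemma 4 there is $c>0$ such that, for all large $b$ and all $\ell<\ell_b$,
$$\mathrm{Len}\ge\frac{c}{\sqrt n\,D(\ell e,r_b)}.$$
The denominator tends to $0$ as $\ell\uparrow\ell_b$, proving part 3. If $nm/b\to\infty$, the normal approximation in Lemma 4 gives such a bound on each side of $\hat\beta_j$. ∎

*Proof of Theorem 2:* Suppose $\sum_{\rm out}x_lx_l^T\preceq(1-\eta)\kappa bI$. By Lemma 2 and $\psi'\ge-\gamma$, the matrix $H$ is within $o(1)$ of a symmetric matrix that is at least
$$[a-\gamma(1-\eta)\kappa]I=a\eta I.$$
So $H^{-1}\xi^\star=O_P(1)$ and $\mathrm{Len}=O(n^{-1/2})$. This applies to any $m\le(1-\eta)\kappa b/L^2$ outliers of norm at most $L$, which gives the lower bound.

For the upper bound, use Theorem 1 with $m=\lceil(1+\eta)\kappa b/L^2\rceil=o(b)$. Its outliers have squared norm at most $\ell_b^2b/m$, which is at most $L^2$ for large $b$. ∎

## Appendix C: Proof of Theorem 3

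### A. The Limit Law

Here $h=b^{-1/2}$, $u=\sqrt Q\,e$ and $z=V-\sqrt{Qb}\,e^T\bar\beta$. By [2], [3], $\sqrt b\,\bar\beta$ converges in law to $\mathcal N(0,\nu a^{-2}I)$. Put $q=Q/a$. The limit law of $(q,z)$ has a density that is continuous at $(1/\gamma,\pm z_*)$, with values $af_Q(\kappa)f_z(\pm z_*)$.

Integrating $\nabla F=-\sigma g$ with (6) and (7) gives
$$h^{-2}[F(\bar\beta+ht)-F(\bar\beta)]=a|t|^2/2+\rho(z-u^Tt)-\rho(z)+o(1),$$
uniformly for bounded $(t,u,z)$. By Lemma 3, global minimizers have bounded $t$. Minimizing first over $t$ with $r=z-u^Tt$ fixed reduces the limit problem to minimizing
$$\Phi(r)=(z-r)^2/2+q\rho(r).$$
Its minimizers are monotone in $z$. For each $q$, they are therefore unique outside a countable set of $z$.

At a minimizer, $z=r+q\psi(r)$ and $D:=\Phi''(r)=1+q\psi'(r)\ge0$. If $D=0$, then $\psi'(r)<0$ and $\Phi'''(r)=0$. By A4, this forces
$$(q,z,r)=(1/\gamma,\pm z_*,\pm r_*). \tag{10}$$

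The pairs $(q,z)$ with a unique minimizer and $D>0$ thus form a set of full measure, which is open by the implicit function theorem. On its compact subsets, the finite-sample $r$ and $D$ converge uniformly to these values. On clean data, Lemma 2 and Lindeberg's theorem give a normal bootstrap limit with variance $\nu/a^2$. By (8), the length ratio converges in law to $R$, where
$$R^2=1-\chi^2+\chi^2\,\frac{1+Q\psi(r)^2/\nu}{D^2}. \tag{11}$$

### B. The Tail

If $D<1$, then $|r|<c_1$, and $z$ is bounded because $q$ is. By compactness, small $D$ forces $(q,z,r)$ close to one of the two points (10). Consider the point with plus signs; the other is symmetric. There $\Phi$ is strictly convex, so for nearby $(q,z)$ all global minimizers are near $r_*$.

Parametrize the nearby stationary points by $D$ and $w=r-r_*$, through
$$q=(1-D)/|\psi'(r)|,\qquad z=r+q\psi(r).$$
The area element is $dq\,dz=D\,|\psi'(r)|^{-1}dD\,dw$, and $|\psi'(r)|\to\gamma$. With $c=\psi'''(r_*)/(2\gamma)$, Taylor's formula gives, as $(D,w,s)\to0$,
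$$\Phi(r+s)-\Phi(r)=s^2\Big[\frac D2-\frac{cw^2}3+\frac{c(s+2w)^2}{12}+o(w^2+s^2)\Big].$$
Fix $\eta>0$ and work in a small enough neighborhood. If $w^2\le(1-\eta)3D/(2c)$, the bracket is positive, so $r$ is the global minimizer. If $w^2\ge(1+\eta)3D/(2c)$, taking $s=-2w$ shows that it is not.

The minimizer is unique almost everywhere, so no area is counted twice. Summing over both signs gives, as $\epsilon\downarrow0$,
$$\mathbb P(D<\epsilon)\sim\kappa f_Q(\kappa)[f_z(z_*)+f_z(-z_*)]\int_0^\epsilon2D\sqrt{\frac{3D}{2c}}\,dD .$$
The integral equals $\frac45(3\gamma/\psi'''(r_*))^{1/2}\epsilon^{5/2}$. The numerator in (11) is bounded and tends to $1+\kappa\psi(r_*)^2/\nu$ as $D\to0$. The stated tail follows. ∎

## Appendix D: Proof of Theorem 4

On clean data, Lemma 2 gives $\Gamma\to\omega/a<T$, which proves the first claim. Below, $c$ and $C$ denote positive constants that do not depend on the outliers.

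### A. Bounds on the Fit

Since $\varepsilon<1/2$, we have $\sigma(0)\le C$. Hence $\hat\sigma\le C$ for MM. For τ, A3 gives $\rho_1\ge c\rho_0$, so $c\,\sigma(\beta)^2/2\le F(\beta)\le\sigma(\beta)^2$. Again $\hat\sigma\le C$.

The uniform law for slabs gives two facts. The fraction of clean points with $|y_l-x_l^T\beta|\le\eta$ is eventually small, uniformly in $\beta$, when $\eta$ is small. The same holds for $|d^Tx_l|\le\eta$, uniformly over unit vectors $d$. The first fact also shows that $\sigma(\beta)>0$.

Put $\delta=(1/2-\varepsilon)/3$, and suppose $b^{-1}\sum_l\rho_i(t_l)\le1/2$ at a scale $\sigma\le C$. Then
$$\textstyle\sum_{\rm clean}(1-\rho_i(t_l))\ge3\delta b.$$
Choose $c'<c_i$ with $1-\rho_i(c')\le\delta$. Choose $c''>0$ so that at most $\delta b$ clean points have $|t_l|<c''$. Then at least $\delta b$ clean points satisfy $c''\le|t_l|\le c'$.

For τ, apply this with $i=0$. For MM, apply it with $i=0$ to the S-residuals and with $i=1$ to the MM-residuals, using $\rho_1\le\rho_0$. Together with the second slab fact, we obtain
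$$\mu\ge c,\qquad W\le C,\qquad B:=\hat\sigma A\succeq cI .$$
Among these $\delta b$ points, one has both $|v_l|\le C$ and $|x_l^T\hat\beta|\ge c|\hat\beta|$. Hence $|\hat\beta|\le C$. The same argument bounds the relevant sublevel sets, so the minimizers exist.

### B. Bounds on the Replicates

Since $n/(b\log b)\to\infty$, Chernoff's inequality shows that, with resampling probability tending to one, every $N_l$ lies in $[n/(2b),2n/b]$. On this event $W^\star\ge W/4$ and $\hat\sigma A^\star\succeq B/8$. Therefore
$$|B^{1/2}\Delta\beta^\star|\le8\hat\sigma\,|B^{-1/2}g^\star| .$$

We bound the two terms of (5). First,
$$\mathbb E^\star|B^{-1/2}S^\star|^2=b^{-1}\textstyle\sum_l\psi_W(t_l)^2x_l^TB^{-1}x_l\le p\,\sup_t t\psi_W(t)\le C.$$

The second term vanishes for MM. For τ, the variables $2\rho_1(t_l)-t_l\psi_1(t_l)-Wt_l\psi_0(t_l)$ have empirical mean zero and second moment at most $CW$. Since $\mu\ge c$, it follows that $W^\star-W=O_P(\sqrt{W/n})$. Also $W\psi_0(t)^2\le C\psi_W(t)/t$, so Cauchy–Schwarz gives
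$$\sqrt W\,\Big|B^{-1/2}n^{-1}\textstyle\sum_lN_l\psi_0(t_l)x_l\Big|\le C.$$

Thus $|B^{1/2}\Delta\beta^\star|=O_P(n^{-1/2})$. The increment $\Delta\sigma^\star$ is a centered mean of bounded variables, so it has the same order.

In either case of the safeguard, the increment $\Delta$ of the replicate satisfies
$$|B^{1/2}\Delta|\le T\big(|B^{1/2}\Delta\beta^\star|+|\Delta\sigma^\star|\big).$$
Since $B\succeq cI$, we get $\Delta=O_P(n^{-1/2})$ uniformly over the contaminations. This bounds both quantiles. ∎

## References

[1] E. Mozafari-Majd and V. Koivunen, "Two-stage robust and sparse distributed statistical inference for large-scale data," arXiv:2208.08230, 2022.

[2] V. J. Yohai, "High breakdown-point and high efficiency robust estimates for regression," *Ann. Statist.*, vol. 15, pp. 642–656, 1987.

[3] V. J. Yohai and R. H. Zamar, "High breakdown-point estimates of regression by means of the minimization of an efficient scale," *J. Amer. Statist. Assoc.*, vol. 83, pp. 406–413, 1988.

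[4] M. Salibián-Barrera and R. H. Zamar, "Bootstrapping robust estimates of regression," *Ann. Statist.*, vol. 30, pp. 556–582, 2002.

[5] M. Salibián-Barrera, S. Van Aelst, and V. J. Yohai, "Robust tests for linear regression models based on τ-estimates," *Comput. Statist. Data Anal.*, vol. 93, pp. 436–455, 2016.

[6] A. Kleiner, A. Talwalkar, P. Sarkar, and M. I. Jordan, "A scalable bootstrap for massive data," *J. Roy. Statist. Soc. B*, vol. 76, pp. 795–816, 2014.

[7] S. Basiri, E. Ollila, and V. Koivunen, "Robust, scalable, and fast bootstrap method for analyzing large scale data," *IEEE Trans. Signal Process.*, vol. 64, 2016; arXiv:1504.02382.

[8] K. Singh, "Breakdown theory for bootstrap quantiles," *Ann. Statist.*, vol. 26, pp. 1719–1732, 1998.

[9] L. Camponovo, O. Scaillet, and F. Trojani, "Robust subsampling," *J. Econometrics*, vol. 167, 2012.

[10] D. L. Donoho and P. J. Huber, "The notion of breakdown point," in *A Festschrift for Erich L. Lehmann*. Wadsworth, 1983, pp. 157–184.

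[11] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[12] D. L. Donoho and A. Montanari, "Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$," arXiv:1503.02106, 2015.

[13] D. G. Simpson, D. Ruppert, and R. J. Carroll, "On one-step GM estimates and stability of inferences in linear regression," *J. Amer. Statist. Assoc.*, vol. 87, pp. 439–450, 1992.

[14] T. Ke and M. Avella Medina, "The threshold breakdown point," arXiv:2605.04317, 2026.

[15] V. Gurarie and J. T. Chalker, "Bosonic excitations in random media," *Phys. Rev. B*, vol. 68, 134207, 2003; arXiv:cond-mat/0305445.
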